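# A COUPON COLLECTOR LAW FOR FEDERATED QUANTILE REGRESSION: SHARP IDENTIFICATION LIMITS UNDER EVERY PATTERN OF STRUCTURED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Quantile Regression (FQR) with heterogeneous structured data, each agent records the response and its own subset of $d$ Gaussian features. We ask how the pattern of subsets determines what can be learned when no agent sees every feature. The answer is a coupon collector time. Draw features independently from a fixed distribution until the set drawn fits inside no agent's subset, and let $K$ be the smallest possible expected number of draws. If the conditional noise density has $s$ bounded derivatives, the largest distance between two coefficient vectors that the agents cannot distinguish is of order $K^{-(s+1)/2}$. The upper and lower bounds match for every pattern, with constants independent of the dimension and the number of agents. A one-shot estimator reaches this limit with polynomially many samples per agent. We also determine, up to constants, the best allocation of $k$ features to each of $M$ agents. When $s=1$ and each agent sees half of the features, accuracy $\epsilon$ requires exponentially many agents in $1/\epsilon$, whereas six agents identify a conditional mean exactly.

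## 1 INTRODUCTION

Quantile Regression (QR) models one conditional quantile of a response and leaves the rest of its distribution free (Koenker, 2005). In particular, the spread and shape of the noise may depend on the features. In federated learning the data are held by several agents, who often record different features. Cheng et al. (2023) studied least squares in this setting. Anonymous (n.d.), the starting point of this paper, proposed a one-shot weighted (OSW) ensemble of local QR fits for Gaussian features.

For a conditional mean, identification asks little of the way features are arranged among agents. The normal equations involve two variables at a time, so it suffices that every pair is recorded somewhere. In the same spirit, the OSW analysis requires only that the agents jointly cover the features. The QR score, however, contains the indicator of a halfspace, which has interactions of every order. This leads to our question: *which property of the pattern of feature subsets decides how well a conditional quantile is identified, and which patterns are best?*

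### 1.1 Main Contribution

We show that one combinatorial quantity, the escape time $K$ of the pattern, answers this question.

1. For every pattern, the worst-case diameter of the identified set is of order $K^{-(s+1)/2}$, with no logarithmic gap (Theorem 4.6). The size of the smallest set of features never observed together does not determine this order.
2. A one-shot estimator attains the same error once each agent has $dK^{s+1}\log^3(2K)$ samples (Theorem 4.8).
3. We find the largest escape time achievable by $M$ agents with $k$ features each, up to absolute constants, for all $M$, $k$ and $d$ (Theorem 4.10).

### 1.2 Related Work

**Heterogeneous structured data.** Cheng et al. (2023) and Risebrow & Berrett (2026) give upper and lower bounds for mean regression with blockwise missing features. Berrett (2024) derives efficiency bounds for general patterns when a complete sample is also available. For independent coordinates, his Proposition 7 shares each component of the Hoeffding (1948) decomposition among the datasets that observe it. We use the same sharing idea. Without a complete sample, some components are observed by nobody, and our problem is to measure their effect. Caramanis et al. (2026) obtain lower bounds when missingness depends on the hidden values. Here the pattern is fixed in advance.

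**Limits of learning from marginals.** Cross & Manski (2002) and D'Haultfœuille et al. (2022) study partial identification of mean regressions from two datasets. The closest earlier result that we know is due to Bullins et al. (2016). They show that absolute-loss regression has a positive precision limit when only $k$ of $d$ attributes are observed, and they give a general upper bound. Their bounds concern excess risk under worst-case feature distributions and an attribute budget. Ours are matching bounds for every family of subsets, in a correctly specified model with Gaussian features.

**Techniques.** Smoothing the QR score is standard (Fernandes et al., 2021). That low-order marginals nearly determine the probability of a halfspace is known from pseudorandomness (Diakonikolas et al., 2010a), as is the use of band-limited smoothing to prove such statements (Diakonikolas et al., 2010b). Our threshold lemma combines an inequality of Talagrand (1994) with the idea of fixing influential coordinates from Kahn et al. (1988).

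## 2 PRELIMINARIES

**Quantile Regression.** Let $x\in\mathbb R^d$ and $\bar x=(1,x)$, with coordinates indexed by $0,\dots,d$. For a fixed $\tau\in(0,1)$, the model is
$$y=\bar x^\top\beta+\xi,\qquad \mathbb P(\xi\le0\mid x)=\tau. \tag{1}$$
We write $F(\cdot\mid x)$ and $f(\cdot\mid x)$ for the conditional distribution function and density of $\xi$.

**Heterogeneous Structured Data.** A *pattern* is a family $\mathcal S=(S_1,\dots,S_M)$ of subsets of $[d]$. Agent $m$ holds $n$ independent copies of $(x_{S_m},y)$, independently of the other agents. Two laws of $(x,y)$ are *equivalent* if they give the same law of $(x_{S_m},y)$ for every $m$. No procedure can distinguish equivalent laws, whatever its sample size or communication budget.

**Escape time.** A set $A\subseteq[d]$ is *seen* if $A\subseteq S_m$ for some $m$, and *unseen* otherwise. For a probability vector $p$ on $[d]$, let $T_p$ be the number of independent draws from $p$ needed to obtain an unseen set. Define
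$$K=K(\mathcal S):=\inf_p\mathbb E\,T_p\ \ge 1. \tag{2}$$
For $w\in[0,\infty)^d$, let the random set $A_w$ contain each $j$ independently with probability $1-e^{-w_j}$. Put
$$\mu(w):=\mathbb P(A_w\text{ is unseen}),\qquad \Phi(t):=\max_{\|w\|_1\le t}\mu(w).$$

The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $\tau$ and the parameters $s,\lambda,\Lambda,R,L,\underline f$ of Section 4. They never depend on $d$, $M$, $n$ or $\mathcal S$.

*Table 1: Model parameters.*

| Notation | Meaning |
|---|---|
| $\lambda,\Lambda$ | bounds on the eigenvalues of the feature covariance $\Sigma$ |
| $R$ | bound on the norm of $\beta$ |
| $s$, $q=s+1$ | smoothness of $f$ and of $F$ |
| $L,\underline f$ | bound on the derivatives of $f$, and lower bound on the QR Hessian |

## 3 METHODOLOGY

The agents estimate the full-feature moment function
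$$\Psi(b,v):=\mathbb E\big[\sin(v^\top\bar x)\{I(y\le\bar x^\top b)-\tau\}\big],\qquad \|b\|\le R,\ \|v\|\le1,$$
which vanishes at $b=\beta$. We treat $\Sigma$ and the model parameters as known. The procedure has three steps.

**Step 1: Smoothing.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $\Omega$ by $1+R\Omega=(c_{q+1}K/\Lambda)^{1/2}$, with $c_{q+1}$ from Lemma 4.4. When $\Omega\ge2$, set $\varepsilon=\Omega^{-q}$ and replace the integrand of $\Psi$ by
$$g_{b,v}(x,y)=\sin(v^\top\bar x)\left[\frac12-\tau-\frac1\pi\int_0^\varepsilon\frac{\sin\omega y}{\omega}d\omega+\frac1\pi\int_\varepsilon^\Omega\chi\Big(\frac\omega\Omega\Big)\frac{\sin\omega(\bar x^\top b-y)}{\omega}d\omega\right]. \tag{3}$$

**Step 2: Splitting.** After the sines are expanded, $g_{b,v}$ depends on $x$ only through waves $e^{\mathrm i\theta^\top x}$. Agent $m$ replaces each wave by its share $e_{m,\theta}$, defined in Section 3.1. This gives a real function $g_{m,b,v}(x_{S_m},y)$.

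**Step 3: Aggregation.** The server adds the agents' estimates of $\mathbb E g_{m,b,v}$ and selects the $b$ whose estimated moments are smallest.

### 3.1 Splitting a Wave among the Agents

For $\theta\in\mathbb R^d$, put $\phi_j=e^{-\Lambda\theta_j^2/2}$ and
$$h_A(x)=\prod_{j\in A}(e^{\mathrm i\theta_jx_j}-\phi_j)\prod_{j\notin A}\phi_j .$$
Let $N_A$ be the number of agents that see $A$. With $\eta\sim\mathcal N(0,\Lambda I-\Sigma)$, define
$$e_{m,\theta}(x):=\mathbb E_\eta\Big[e^{-\mathrm i\theta^\top\eta}\sum_{A\subseteq S_m}\frac{h_A(x+\eta)}{N_A}\Big]. \tag{4}$$
This function depends only on $x_{S_m}$. Adding $\eta$ makes the features independent, and the phase $e^{-\mathrm i\theta^\top\eta}$ undoes its effect on the wave without increasing the second moment.

**Algorithm 1: One-shot moment estimation**

1. If $K<K_{q+1}$ (see Lemma 4.4) or $\Omega<2$, output $0$.
2. Take smallest $\varepsilon$-nets $\mathcal B$ and $\mathcal V$ inside the balls of radii $R$ and $1$ in $\mathbb R^{d+1}$. Let $J$ be the least odd integer above $8\log(|\mathcal B||\mathcal V|/\varepsilon)$. If $n<J$, output $0$.
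3. Agent $m$ forms $J$ batches of size $\lfloor n/J\rfloor$ and sends the batch means of $g_{m,b,v}$ for all $(b,v)\in\mathcal B\times\mathcal V$.
4. For each batch index, the server sums these means over $m$. It lets $\widehat\Psi(b,v)$ be the median of the $J$ sums.
5. Output $\widehat\beta\in\arg\min_{b\in\mathcal B}\max_{v\in\mathcal V}|\widehat\Psi(b,v)|$.

**Remark 3.1.** The message size does not grow with $n$, but it is exponential in $d$. Algorithm 1 serves to establish the statistical limit, and we do not claim that it is computationally efficient.

## 4 THEORETICAL PROPERTIES

We first determine the identification limit, then bound the risk of Algorithm 1, and finally optimize the pattern. All proofs are in the Appendix.

**Assumption 4.1** (Features and signal). *$x\sim\mathcal N(0,\Sigma)$ with $0\prec\lambda I\preceq\Sigma\preceq\Lambda I$, and $\|\beta\|\le R$.*

**Assumption 4.2** (No complete agent). *$S_m\ne[d]$ for every $m$.*

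**Assumption 4.3** (Regular noise). *For an integer $s\ge1$ and every $x$, the density $f(\cdot\mid x)$ is $s$ times continuously differentiable, with derivatives of orders $0,\dots,s$ bounded by $L$. Moreover, $f(0\mid x)>0$ and $\mathbb E[f(0\mid x)\bar x\bar x^\top]\succeq\underline fI\succ0$.*

The case $s=1$ is a standard set of conditions for root-$n$ estimation from complete data. For fixed $\Sigma$, let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 4.1 and 4.3. The worst-case diameter of the identified set is
$$\mathfrak D(\mathcal S):=\sup\{\|\beta(P_0)-\beta(P_1)\|:\ P_0,P_1\in\mathcal P\text{ are equivalent}\}.$$

**Lemma 4.4** (Threshold at the escape time). *Under Assumption 4.2,*
$$1-K/t\le\Phi(t)\le t/K\qquad\text{for all }t>0. \tag{5}$$
*For every $r\ge1$ there are $c_r,K_r>0$, depending only on $r$, such that $\Phi(c_rK)\le K^{-r}$ whenever $K\ge K_r$.*

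**Lemma 4.5** (Wave splitting). *Under Assumption 4.1, every $\theta\in\mathbb R^d$ satisfies*
$$\sum_m\mathbb E|e_{m,\theta}(x)|^2\le1,\qquad \mathbb E\Big|e^{\mathrm i\theta^\top x}-\sum_me_{m,\theta}(x)\Big|^2\le\Phi(\Lambda\|\theta\|^2).$$

Together, the lemmas say that the agents can reconstruct every wave of frequency below $c\sqrt K$ almost exactly. Conversely, the proof of the next theorem hides an oscillation of frequency at most $C\sqrt K$ from all of them.

**Theorem 4.6** (Coupon collector law). *There is $L_0=L_0(\tau,s,\lambda,\Lambda,\underline f)$ such that, for $L\ge L_0$ and every pattern satisfying Assumption 4.2,*
$$cK^{-(s+1)/2}\le\mathfrak D(\mathcal S)\le CK^{-(s+1)/2}.$$
*The lower bound is attained in each of the following ways.*

*(a) The two coefficient vectors differ only in the intercept, and both laws satisfy $f(0\mid x)\ge\underline f$ for every $x$.*

*(b) Both intercepts are zero, and the vectors differ only in one slope, which may be prescribed arbitrarily.*

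Part (b) applies even to a feature that every agent records. Both laws have the same feature distribution, so complete unlabeled data do not help.

**Remark 4.7.** The laws in (b) satisfy the model of Anonymous (n.d.) as stated there, with no intercept and a density lower bound that may be zero. The consistency claim in Lemma 4.4 of that paper therefore needs a further hypothesis, such as independence of $\xi$ and $x$.

### 4.1 One-shot Estimation at the Identification Limit

**Theorem 4.8** (Risk bound). *Under Assumption 4.2, Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\|\widehat\beta-\beta\|\le CK^{-(s+1)/2}+C\sqrt{\frac{d\log^3(2K)}{n}}.$$

Every estimator has worst-case risk at least $\mathfrak D(\mathcal S)/2$, by the triangle inequality. Hence, for $L\ge L_0$ and $n\ge dK^{s+1}\log^3(2K)$, the minimax risk is of order $K^{-(s+1)/2}$, even among procedures that pool the raw data. This sample size is polynomial in $d$ by the next lemma.

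### 4.2 Optimal Allocation of Features

**Lemma 4.9** (Computing $K$). *Let $\kappa$ be the smallest size of an unseen set.*

*(i) $\kappa\le K\le\kappa(1+\log\kappa)$.*

*(ii) For $1\le k<d$, the pattern of all $k$-subsets has escape time $K_{k,d}=\sum_{i=0}^k\frac d{d-i}$. This lies between $d\log\frac d{d-k}$ and $3d\log\frac d{d-k}$.*

*(iii) If $[d]$ is partitioned into nonempty blocks and each $S_m$ is a union of blocks, then $K$ equals the escape time of the induced pattern on the blocks.*

**Theorem 4.10** (Optimal patterns). *Let $M\ge2$ and $1\le k<d$. The largest escape time $K^\star$ among patterns of $M$ sets of size at most $k$ satisfies, with absolute constants,*
$$K^\star\asymp1+\min\Big\{M\log M,\ \frac{\log M}{\log(d/k)},\ d\log\frac d{d-k}\Big\}.$$
*For $L\ge L_0$, the smallest achievable diameter is therefore of order $(K^\star)^{-(s+1)/2}$.*

The proof gives explicit patterns: group the features into nearly equal blocks and use all unions of a fixed number of blocks.

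## 5 WORKED EXAMPLES

Table 2 evaluates the theory for $s=1$. Its entries follow from Section 4 and involve no simulation.

*Table 2: Orders of the escape time and of the diameter.*

| Pattern | $K$ | $\mathfrak D$ |
|---|---|---|
| All $k$-subsets, $k\le d/2$ | $k$ | $1/k$ |
| All $(d-1)$-subsets | $d\log d$ | $1/(d\log d)$ |
| $M$ blocks of any sizes, agent $m$ misses block $m$ | $M\log M$ | $1/(M\log M)$ |
| Best pattern of $M$ agents with $k=d/2$ | $\min\{\log M,d\}$ | $1/\min\{\log M,d\}$ |

The first two rows show that $\kappa$ does not determine the answer. The $k$-subsets of $2k$ features and the $k$-subsets of $k+1$ features both have $\kappa=k+1$, yet their diameters differ by a factor of order $\log k$.

The last row separates quantiles from means. The six unions of two out of four equal blocks cover every pair of features, so they identify a linear conditional mean. For a conditional quantile and $C/d\le\epsilon\le c$, the number of agents needed for diameter $\epsilon$ is $e^{\Theta(1/\epsilon)}$.

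In the simulations of Anonymous (n.d.), $d=40$, ten agents see 30 features and thirty see 25. Uniform draws give
$$K\le\sum_{t\ge0}\min\{1,\,10(3/4)^t+30(5/8)^t\}<13$$
for every choice of these subsets. Forty agents that each miss one distinct feature have $K=K_{39,40}\approx171$.

## 6 CONCLUSION

The escape time determines, up to dimension-free constants, how well any pattern of feature subsets identifies a linear conditional quantile. It also gives the minimax risk at polynomial sample sizes and the optimal allocation of features. The result is a worst case over coefficients and noise laws. Its constants depend on the spectral bounds for $\Sigma$, and the lower bound uses heavy-tailed noise. Non-Gaussian features, light-tailed noise and efficient computation remain open.

## REFERENCES

Anonymous. One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review, n.d.

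T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729, 2024.

B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *Advances in Neural Information Processing Systems*, 29:3495–3503, 2016.

C. Caramanis, A. Kalavasis, and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.

C. Cheng, G. Cheng, and J. C. Duchi. Collaboratively learning linear models with structured missing data. *Advances in Neural Information Processing Systems*, 36:7529–7540, 2023.

P. J. Cross and C. F. Manski. Regressions, short and long. *Econometrica*, 70(1):357–368, 2002.

X. D'Haultfœuille, C. Gaillac, and A. Maurel. Partially linear models under data combination. arXiv:2204.05175, 2022.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8):3441–3462, 2010a.

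I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010b.

M. Fernandes, E. Guerre, and E. Horta. Smoothing quantile regressions. *Journal of Business & Economic Statistics*, 39(1):338–357, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.

B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22(3):1576–1587, 1994.

## A THEORETICAL PROOFS

A *list* is a finite sequence of features, with repetitions allowed. Its *$p$-thinning* is the set of features that remain when each entry is kept independently with probability $p$. If a random list has independent Poisson$(w_j/p)$ numbers of copies of the features $j$, its $p$-thinning is distributed as $A_w$. We use throughout that supersets of unseen sets are unseen.

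### A.1 Proof of Lemma 4.4

Make the draws in (2) at the times of a rate-one Poisson process. The set drawn by time $t$ is distributed as $A_{tp}$. The first time at which it is unseen therefore has distribution function $t\mapsto\mu(tp)$, and its mean is $\mathbb ET_p$. Markov's inequality gives $1-\mu(tp)\le\mathbb ET_p/t$. Disjoint time windows of length $t$ are independent, and each produces an unseen set with probability $\mu(tp)$. Thus $K\le\mathbb ET_p\le t/\mu(tp)$. This proves (5).

For the second claim we use the following form of Corollary 1.2 of Talagrand (1994). Let $g(p)$ be the probability of an increasing event of finitely many independent Bernoulli$(p)$ variables, where $p\le1/2$. Suppose each variable is pivotal, meaning that flipping it changes whether the event occurs, with probability at most $\iota<1$. Then, for an absolute constant $c_0>0$,
$$g'(p)\ge c_0\,\frac{g(p)(1-g(p))\log(1/\iota)}{p\log(1/p)}. \tag{6}$$

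Choose $p_0=p_0(r)\in(0,\frac12)$ such that
$$\frac{c_0}6\int_{p_0}^{1/2}\frac{dp}{p\log(1/p)}\ge r+1.$$
This is possible because the integral diverges at zero. Put $c_r=p_0/100$. Let $K$ be large in terms of $r$, and suppose that $\mu(w)>K^{-r}$ for some $w$ with $\|w\|_1\le c_rK$.

The random list with Poisson$(w_j/p_0)$ multiplicities has mean length at most $K/100$. Its length exceeds $K/10$ with probability at most $e^{-K/10}\le K^{-r}/2$. So some fixed list of length at most $K/10$ has an unseen $p_0$-thinning with probability at least $K^{-r}/2$.

For $B\subseteq[d]$, let $g_B(p)$ be the probability that the union of $B$ and the $p$-thinning of this list is unseen. Define
$$G(p)=\max_{B\subseteq[d]}\big\{\log g_B(p)-|B|/\sqrt K\big\},\qquad p_0\le p\le\tfrac12 .$$
Then $-\log(2K^r)\le G\le0$. Fix $p$ and a maximizer $B$. It satisfies $|B|\le\sqrt K\log(2K^r)$.

*The probability $g_B(p)$ is at most $1/2$.* Let $w'_j$ be $\log2$ times the multiplicity of $j$, plus $\log(2|B|)$ if $j\in B$. Then $\|w'\|_1\le K/4$ for large $K$. The set $A_{w'}$ is distributed as the union of the $\frac12$-thinning and an independent set that contains $B$ with probability at least $1/2$. By (5),
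$$g_B(p)/2\le g_B(\tfrac12)/2\le\mu(w')\le1/4.$$

*No entry is often pivotal.* An entry with feature $j$ is pivotal with probability $(g_{B\cup\{j\}}(p)-g_B(p))/(1-p)$. Maximality gives $g_{B\cup\{j\}}(p)\le e^{1/\sqrt K}g_B(p)$. The pivotal probability is thus at most $2/\sqrt K\le K^{-1/3}$.

Now (6) yields
$$(\log g_B)'(p)\ge\frac{c_0\log K}{6p\log(1/p)}.$$
The function $G$ is a maximum of finitely many smooth functions. It is therefore Lipschitz, and its derivative equals that of a maximizer almost everywhere. Integrating gives $G(\frac12)-G(p_0)\ge(r+1)\log K>\log(2K^r)$, a contradiction. ∎

### A.2 Proof of Lemma 4.5

Take $\eta$ independent of $x$, so that $x'=x+\eta\sim\mathcal N(0,\Lambda I)$. The variables $e^{\mathrm i\theta_jx'_j}-\phi_j$ are independent and centered, with second moments $1-\phi_j^2$. Hence the $h_A(x')$ are orthogonal and sum to $e^{\mathrm i\theta^\top x'}$. With $w_j=\Lambda\theta_j^2$,
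$$\mathbb E|h_A(x')|^2=\prod_{j\in A}(1-e^{-w_j})\prod_{j\notin A}e^{-w_j}=\mathbb P(A_w=A).$$
Jensen's inequality in (4) gives $\sum_m\mathbb E|e_{m,\theta}|^2\le\sum_{A\text{ seen}}\mathbb P(A_w=A)/N_A\le1$. Also,
$$e^{\mathrm i\theta^\top x}-\sum_me_{m,\theta}(x)=\mathbb E_\eta\Big[e^{-\mathrm i\theta^\top\eta}\sum_{A\text{ unseen}}h_A(x')\Big].$$
By Jensen's inequality again, its second moment is at most $\mu(w)\le\Phi(\Lambda\|\theta\|^2)$. ∎

### A.3 Proof of Theorem 4.8

If the algorithm stops in line 1, then $K$ is bounded and the claim follows from $\|\beta\|\le R$. Otherwise $\Omega\asymp\sqrt K$, $\varepsilon\asymp K^{-q/2}$ and $J\le Cd\log(2K)$. The case $n<J$ is then trivial too, so assume $n\ge J$.

**The moments determine $\beta$.** We claim that
$$c\|b-\beta\|\le\sup_{\|v\|\le1}|\Psi(b,v)|\le C\|b-\beta\|. \tag{7}$$
Write $b-\beta=\rho u$ with $\|u\|=1$ and $0\le\rho\le2R$. Put $Z=u^\top\bar x$ and $\Delta_\rho=F(\rho Z\mid x)-\tau$. Then $\Psi(b,v)=\mathbb E[\sin(v^\top\bar x)\Delta_\rho]$ and $|\Delta_\rho|\le L\rho|Z|$, which gives the upper bound.

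Taylor's theorem and Assumption 4.3 give $\mathbb E[Z\Delta_\rho]\ge\underline f\rho-C\rho^2$. Since $Z\Delta_\rho$ is nondecreasing in $\rho$, it follows that $\mathbb E[Z\Delta_\rho]\ge c'\rho$ on all of $[0,2R]$. For a small constant $t>0$,
$$\Psi(b,tu)\ge tc'\rho-t^3L\rho\,\mathbb EZ^4/6\ge c\rho.$$
This proves (7). We also have $|\Psi(b,v)-\Psi(b,v')|\le\mathbb E|(v-v')^\top\bar x|\le C\|v-v'\|$.

**Smoothing error.** Let $\mathsf k$ be the Schwartz function with Fourier transform $\chi$. It has integral one, and all its moments of positive order vanish. Moreover,
$$\Gamma(t):=\int_{-\infty}^{\Omega t}\mathsf k(u)\,du=\frac12+\frac1\pi\int_0^\Omega\chi(\omega/\Omega)\frac{\sin\omega t}\omega\,d\omega .$$
Since $|F^{(q)}|\le L$, Taylor's theorem gives
$$\mathbb E[\Gamma(\bar x^\top b-y)\mid x]=\int\mathsf k(u)F\big(\bar x^\top(b-\beta)-u/\Omega\mid x\big)\,du=F\big(\bar x^\top(b-\beta)\mid x\big)+O(\varepsilon).$$
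The bracket in (3) differs from $\Gamma(\bar x^\top b-y)-\tau$ by at most $\varepsilon|\bar x^\top b|/\pi$. Hence $|\mathbb Eg_{b,v}-\Psi(b,v)|\le C\varepsilon$.

**Splitting error.** The first integral in (3) is bounded uniformly in $y$. Expanding the sines that involve $x$ therefore gives
$$g_{b,v}(x,y)=\int a_t(y)e^{\mathrm i\theta_t^\top x}\nu(dt),\qquad g_{m,b,v}(x_{S_m},y)=\int a_t(y)e_{m,\theta_t}(x)\,\nu(dt).$$
Here $|a_t|\le1$, $\|\theta_t\|\le1+R\Omega$, and $\nu$ is a positive measure of mass at most $C\log\Omega$. By Lemmas 4.4 and 4.5, each wave is reproduced with $L^2$ error at most $K^{-(q+1)/2}$. The Cauchy–Schwarz inequality now gives
$$\Big|\sum_m\mathbb Eg_{m,b,v}-\Psi(b,v)\Big|\le C\varepsilon+CK^{-(q+1)/2}\log\Omega\le C'\varepsilon,\qquad \sum_m\mathbb Eg_{m,b,v}^2\le C\log^2\Omega .$$

**Sampling error.** The $J$ batch sums are independent, each with variance at most $CJ\log^2\Omega/n$. By the inequalities of Chebyshev and Hoeffding,
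$$|\widehat\Psi(b,v)-\Psi(b,v)|\le\varepsilon_n:=C\varepsilon+C\sqrt{J/n}\,\log\Omega$$
except with probability $e^{-J/8}$. By the choice of $J$, this holds on all of $\mathcal B\times\mathcal V$ except with probability $\varepsilon$.

On that event, compare $\widehat\beta$ with the point of $\mathcal B$ nearest to $\beta$. The upper bound in (7) and the Lipschitz property in $v$ give $\sup_v|\Psi(\widehat\beta,v)|\le2\varepsilon_n+C\varepsilon$. The lower bound in (7) gives $\|\widehat\beta-\beta\|\le C\varepsilon_n$. The exceptional event adds at most $2R\varepsilon$ to the risk. ∎

### A.4 Proof of Theorem 4.6

Equivalent laws give the same distribution of $\widehat\beta$. The upper bound thus follows from Theorem 4.8 by letting $n\to\infty$.

For the lower bound, set $\zeta=1$ in case (a). In case (b), relabel the prescribed feature as feature $1$ and set $\zeta=x_1$.

**Step 1: A short list.** By (5), some $w$ with $\|w\|_1\le4K$ has $\mu(w)\ge3/4$. The random list with Poisson$(2w_j)$ multiplicities is longer than $32K$ with probability at most $1/4$. So some list of length at most $32K$ has an unseen $\frac12$-thinning with probability at least $1/2$.

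Delete all copies of feature $1$ and put one copy in the first position. This loses at most a factor of two in that probability. We obtain a list $j_1=1,j_2,\dots,j_\ell$, with $\ell\le33K$, whose $\frac12$-thinning is unseen with probability at least $1/4$. Let $\ell_j$ be the multiplicity of $j$. The set $A_*=\{j:\ell_j>0\}$ is unseen.

**Step 2: One Gaussian for each entry.** Take independent standard normal variables $z_1,\dots,z_\ell$ and an independent vector $\eta\sim\mathcal N(0,\Sigma-\lambda\operatorname{diag}(\mathbf 1_{A_*}))$. Then $x\sim\mathcal N(0,\Sigma)$ can be realized as
$$x_j=\eta_j+\sqrt{\lambda/\ell_j}\sum_{i:j_i=j}z_i\quad(j\in A_*),\qquad x_j=\eta_j\quad(j\notin A_*).$$
Let $\beta^0$ have intercept zero and slopes $\beta^0_j=\frac R2\sqrt{\ell_j/\ell}$. Then $\|\beta^0\|=R/2$ and
$$\bar x^\top\beta^0=\gamma\sum_{i=1}^\ell z_i+\sum_j\beta_j^0\eta_j,\qquad\gamma=\frac R2\sqrt{\lambda/\ell}. \tag{8}$$
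For $\delta\in(0,R/2]$, to be chosen, define $\beta^1$ by $\bar x^\top\beta^1=\bar x^\top\beta^0+\delta\zeta$.

In case (a), let $\mathcal E$ be the sure event and let all $u_i\equiv1$. In case (b), let $\mathcal E=\{|z_1|\le1,|\eta_1|\le1\}$, let $u_1(z)=(\sqrt\lambda z+\eta_1)I(|z|\le1)$, and let $u_i\equiv1$ for $i\ge2$. In Steps 3 and 4 we condition on $\eta$, with $|\eta_1|\le1$ in case (b). Then $\zeta I(\mathcal E)=\prod_iu_i(z_i)$, and this product is bounded by $1+\sqrt\lambda$.

**Step 3: Cancelling one frequency.** Let $Z\sim\mathcal N(0,1)$. For each $i$ and $\theta>0$, put
$$\mathbf v(z)=u_i(z)(\cos\theta z,\sin\theta z)^\top,\qquad Q=\mathbb E[I(|Z|\le1)\mathbf v(Z)\mathbf v(Z)^\top].$$
Integration by parts gives, uniformly in $\eta$,
$$\mathbb E\mathbf v(Z)=O(1/\theta),\qquad Q=\tfrac12\mathbb E[I(|Z|\le1)u_i(Z)^2]\,I_2+O(1/\theta).$$
The scalar expectation is at least $\min\{1,\lambda\}\mathbb E[Z^2I(|Z|\le1)]$. Hence there is a constant $\theta_0$ such that, for $\theta\ge\theta_0$, the matrix $Q^{-1}$ is bounded and
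$$a_i(\theta,z):=\tfrac58\big\{1-I(|z|\le1)\,\mathbf v(z)^\top Q^{-1}\mathbb E\mathbf v(Z)\big\}\in[\tfrac12,\tfrac34].$$
The first two $\theta$-derivatives of $Q$, of $\mathbb E\mathbf v(Z)$, and of $\mathbf v(z)$ on $|z|\le1$ are bounded. So are those of $a_i$. By construction $\mathbb E[a_i(\theta,Z)\mathbf v(Z)]=0$, that is,
$$\mathbb E[u_i(Z)a_i(\theta,Z)e^{\pm\mathrm i\theta Z}]=0. \tag{9}$$

**Step 4: A perturbation that no agent sees.** For $B\subseteq[\ell]$, put
$$\pi_\theta(B)=\prod_{i\in B}a_i(\theta,z_i)\prod_{i\notin B}(1-a_i(\theta,z_i)),\qquad H(\theta)=\sum_{B:\ \{j_i:\,i\in B\}\text{ unseen}}\pi_\theta(B).$$
For fixed $(z,\eta)$, the measure $\pi_\theta$ keeps the entries independently, each with probability at least $1/2$. Step 1 gives $1/4\le H\le1$.

Under $\pi_\theta$, the score $U=\partial_\theta\log\pi_\theta(B)$ is a sum of $\ell$ independent, centered, bounded variables. Also $|\partial_\theta U|\le C\ell$. Therefore
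$$|H'|\le\mathbb E_{\pi_\theta}|U|\le C\sqrt\ell,\qquad|H''|\le\mathbb E_{\pi_\theta}\big[U^2+|\partial_\theta U|\big]\le C\ell .$$
Since $\gamma\asymp\ell^{-1/2}$, the first two derivatives of $\omega\mapsto H(\gamma\omega)$ are bounded by a constant.

Let $\omega_0=1+\theta_0/\gamma\le C\sqrt K$. Fix a smooth probability density $\psi$ supported in $[0,1]$, and define
$$D(t)=\int\psi(\omega-\omega_0)H(\gamma\omega)\cos(\omega t)\,d\omega .$$
Differentiating under the integral, and integrating by parts twice when $|t|>1$, gives
$$\tfrac14\le D(0)\le1,\qquad|D^{(r)}(t)|\le\frac{C\omega_0^r}{1+t^2}\quad(0\le r\le q), \tag{10}$$
uniformly in $(z,\eta)$. We claim that, for every $y\in\mathbb R$ and every $m$,
$$\mathbb E\big[\zeta I(\mathcal E)D(y-\bar x^\top\beta^0)\ \big|\ \eta,\ (z_i)_{i:\,j_i\in S_m}\big]=0. \tag{11}$$
Fix $\omega$ and a set $B$ that contributes to $H$. By (8), $\zeta I(\mathcal E)\pi_{\gamma\omega}(B)e^{\pm\mathrm i\omega\bar x^\top\beta^0}$ factorizes over the $z_i$. Since $\{j_i:i\in B\}$ is unseen, some $i\in B$ has $j_i\notin S_m$. That factor has mean zero by (9). Summing over $B$ and integrating over $\omega$ proves (11). In case (b) with $|\eta_1|>1$, we set $D=0$, and (11) is trivial.

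**Step 5: Two laws with exactly linear quantiles.** We specify distribution functions $F_0$ and $F_1$ of $y$ given $(z,\eta)$. Let $F_*$ be the standard Cauchy distribution function, translated so that $F_*(0)=\tau$. Let $\alpha\ge1$ be a constant, fixed at the end of this step. Put $\delta=c_*\omega_0^{-q}$, where the constant $c_*$ is sufficiently small in terms of $\alpha$ and the model parameters. On $\mathcal E$, set
$$F_1(y)=F_*\Big(\frac{y-\bar x^\top\beta^1}\sigma\Big),\qquad F_0(y)=F_1(y)+\alpha\delta\zeta D(y-\bar x^\top\beta^0),$$
where
$$\frac1\sigma=\frac{F_*^{-1}(\tau-\alpha\delta\zeta D(0))}{-\delta\zeta},$$
extended by continuity at $\zeta=0$. This scale is chosen so that $F_0(\bar x^\top\beta^0)=F_1(\bar x^\top\beta^1)=\tau$ exactly. By (10) and the mean value theorem, $1/(\alpha\sigma)$ lies between two positive constants that depend only on $\tau$.

The density of $F_1$ at $\bar x^\top\beta^0+t$ is at least $c(\alpha,\tau)/(1+t^2)$. By (10), the derivatives of $F_0-F_1$ of orders $0,\dots,q$ are at most $C\alpha c_*/(1+t^2)$ there. For small $c_*$, it follows that $F_0$ is a distribution function whose density is at least half that of $F_1$. Both densities are at least $c(\tau)\alpha$ at their own $\tau$-quantiles. Their derivatives of orders $0,\dots,s$ are at most $C(\tau,s)\alpha^q+1$.

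Off $\mathcal E$, let $y_-\le y_+$ be the ordered values of $\bar x^\top\beta^0$ and $\bar x^\top\beta^1$. With $W(t)=e^{-1/t}I(t>0)$, take $F_0=F_1=V$, where
$$V(y)=\tau\{1-W(y_--y)\}+(1-\tau)W(y-y_+).$$
This distribution function has bounded derivatives of each order. It equals $\tau$ on $[y_-,y_+]$ and has positive density elsewhere.

Let $P_0,P_1$ be the resulting laws of $(x,y)$. They are equivalent by (11), because $x_{S_m}$ is a function of the conditioning variables there. Averaging over $(z,\eta)$ given $x$ preserves the quantile identities and the derivative bounds. It also gives $f(0\mid x)\ge c(\tau)\alpha\,\mathbb P(\mathcal E\mid x)$ under both laws.

For a unit vector $u$, the variable $u^\top\bar x$ is Gaussian, possibly degenerate, with second moment at least $\min\{1,\lambda\}$. Hence $\mathbb P(|u^\top\bar x|\le t)\le C(\lambda)t$. Since $\mathbb P(\mathcal E)\ge c(\Lambda)$, this implies $\mathbb E[I(\mathcal E)\bar x\bar x^\top]\succeq c(\lambda,\Lambda)I$.

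Now fix $\alpha=\alpha(\tau,\lambda,\Lambda,\underline f)$ so large that $c(\tau)\alpha\ge\underline f$ and both Hessians dominate $2\underline fI$. Take $L_0$ to exceed the derivative bounds above, including those of $V$, by one. Since $\delta\ge cK^{-q/2}$, this proves (a). It proves (b) except for the requirement that $f(0\mid x)>0$ everywhere.

**Step 6: Positivity in case (b).** For each integer $N\ge1$ we build another equivalent pair with coefficients $\beta^0,\beta^1$. Its densities at the quantile will be positive on the cube $X_N=[-N,N]^d$.

Choose $b>0$ so large that $|\bar x^\top\beta^0|,|\bar x^\top\beta^1|\le b$ on $X_N$, and that $h(y)=\chi(y/(2b))$ satisfies $N\delta|h'|\le1/2$. Both coefficient vectors are positive on $A_*$. So we can choose $a>2N$ such that $y_->3b$ on every translate $X_N+a\mathbf 1_B$ with $\emptyset\ne B\subseteq A_*$. Put
$$g(x)=x_1I(x\in X_N),\qquad G(x)=\sum_{B\subseteq A_*}(-1)^{|B|}g(x-a\mathbf 1_B).$$
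The function $G$ has integral zero along each coordinate in $A_*$.

Let $\varphi$ be the density of $x$. Fix a smooth distribution function $F_\circ$ with compactly supported density and $F_\circ(t)=\tau+t$ near zero. For $\epsilon>0$, define
$$\widetilde F_1(y\mid x)=\begin{cases}F_\circ\big(\epsilon(y-\bar x^\top\beta^1)/(\delta\varphi(x))\big),&x\in X_N,\\ V(y),&x\notin X_N,\end{cases}\qquad \widetilde F_0=\widetilde F_1+\epsilon\,\frac{h(y)G(x)}{\varphi(x)} .$$
By compactness, the following statements hold for sufficiently small $\epsilon$.

- On $X_N$, the density of $\widetilde F_1$ equals $\epsilon/(\delta\varphi(x))$ for $|y|\le2b$. The perturbation changes it by at most half. Moreover, $\widetilde F_0(\bar x^\top\beta^0\mid x)=\tau-\epsilon x_1/\varphi(x)+\epsilon x_1/\varphi(x)=\tau$.
- On the translates, the density of $V$ is bounded below on the support of $h$, and $h$ vanishes on $[y_-,y_+]$. So $\widetilde F_0$ is a distribution function with the required quantile.
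- All the required derivatives are bounded by $L_0$.

Every agent misses a coordinate of $A_*$, and $(\widetilde F_0-\widetilde F_1)\varphi=\epsilon hG$ integrates to zero along it. The new pair is therefore equivalent.

Finally, mix the pair from Step 5, with weight $1/2$, and the pairs for $N=1,2,\dots$, with weights $2^{-N-1}$. The two mixtures are equivalent, have coefficients $\beta^0$ and $\beta^1$, and satisfy Assumption 4.3. ∎

### A.5 Proof of Lemma 4.9

(i) At least $\kappa$ draws are needed. Drawing uniformly from a smallest unseen set takes $\kappa\sum_{i\le\kappa}1/i$ draws on average.

(ii) Replace two coordinates of $w$ by their average. The probability that $A_w$ contains at least one of them is unchanged, and the probability that it contains both does not decrease. Hence $\mu(w)=\mathbb P(|A_w|>k)$ does not decrease. Repeated averaging shows that the uniform vector maximizes $\mu(tp)$ for every $t$. It therefore minimizes $\mathbb ET_p=\int_0^\infty(1-\mu(tp))\,dt$.

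Under uniform draws, $T_p$ is a sum of geometric variables with means $d/(d-i)$ for $0\le i\le k$. Comparison with an integral places $K_{k,d}/d$ between $\log\frac d{d-k}$ and $\log\frac d{d-k}+\frac1{d-k}$. Finally, $\frac1{d-k}\le2\log\frac d{d-k}$.

(iii) Whether a set is seen depends only on the blocks that it meets. Every distribution on the blocks is induced by a distribution on the features. ∎

### A.6 Proof of Theorem 4.10

Write $\rho=\log(d/k)$ and $r=d-k$.

**Upper bound.** Choosing one missing feature for each agent shows that $\kappa\le M$. Thus $K\le M(1+\log M)$. Every set of $k+1$ features is unseen, so $K\le K_{k,d}\le3d\log(d/r)$. Uniform draws give $\mathbb P(T_p>t)\le Me^{-\rho t}$, so $K\le1+(1+\log M)/\rho$.

**Lower bound.** For $D\le d$, the features can be partitioned into $D$ blocks with sizes between $d/(2D)$ and $2d/D$. We use $\binom{bj}j\le(eb)^j$, and we repeat agents if a construction has fewer than $M$.

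Suppose first that $k\le3d/4$. Put
$$b=\lceil2d/k\rceil,\qquad j=\big\lfloor\min\{\log M/\log(eb),\ d/b\}\big\rfloor .$$
If $j\ge1$, take $bj$ blocks and all unions of $j$ of them. There are at most $M$ such unions, each with at most $2d/b\le k$ features. This pattern has $K\ge j+1$. If $j=0$, every pattern has $K\ge j+1$. The claim follows because $\log(eb)\le C\rho$, $d/b\ge k/3$ and $d\log(d/r)\le4k$.

Suppose next that $r<d/4$. Put
$$b=\min\{M,\lfloor d/(2r)\rfloor\}\ge2,\qquad j=\max\big\{1,\big\lfloor\min\{\log M/\log(eb),\ r\}\big\rfloor\big\}.$$
Take $bj\le d$ blocks and all unions that omit exactly $j$ of them. There are $\binom{bj}j\le M$ such unions, and each omits at least $d/(2b)\ge r$ features. Lemma 4.9 gives $K=K_{bj-j,\,bj}\ge bj\log b$.

If $b=M$, this is at least $M\log M$. Otherwise $b\ge d/(4r)$, and $\log b$ is at least a constant multiple of both $\log(eb)$ and $\log(d/r)$. Since $\rho\ge r/d$,
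$$K\ge c\min\Big\{\frac dr\log M,\ d\log\frac dr\Big\}\ge c\min\Big\{\frac{\log M}\rho,\ d\log\frac dr\Big\}.$$
Together with $K\ge1$, this proves the formula for $K^\star$. The statement about the diameter follows from Theorem 4.6. ∎
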